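# Randomly Labeled Nonbinary Codes under MAP Decoding: Near-Extremality of Symbol Erasures and Failure of the Potential Threshold Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study codes with $m$-bit symbols, each multiplied by an independent random invertible label and sent over a binary memoryless symmetric channel of capacity $0<C<1$. We prove that the equivocation of every such code is at most its value on the symbol erasure channel of the same capacity, plus $2^{-(1-o(1))m}$ bits per symbol as $m$ grows. This reverses the binary situation, where the erasure channel is the best channel. Over arbitrary input distributions, we find the exact exponent of the error term and determine when it vanishes for large $m$. For interleaved binary linear codes, we express the limit $m\to\infty$ through the matroid of the code. On the binary erasure channel, the reversal appears as an indefinite matrix in the potential function of nonbinary LDPC codes. We deduce that, for every regular ensemble over the general linear group with $3\le d_{\rm v}<d_{\rm c}$ and $m\ge2$, the potential threshold defined by Graell i Amat, Andriyanova and Piemontese is strictly below the MAP threshold. This disproves their conjecture.

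## I. Introduction

Spatial coupling allows belief propagation to reach the maximum a posteriori (MAP) threshold of binary regular low-density parity-check (LDPC) codes on the binary erasure channel (BEC) [3]. Graell i Amat, Andriyanova and Piemontese [1] considered nonbinary codes with labels in the general linear group. Extending the method of [4], they showed that the coupled codes reach a *potential threshold*, and they conjectured that it equals the MAP threshold. They also observed numerically that thresholds improve with the symbol size $m$. Their potential depends on a matrix $\mathbf D$, found case by case in [2]. A general potential was later given by Zhang *et al.* [5]. For codes over finite fields on symmetric channels, Lyu and He [6] proved saturation using a threshold defined through fixed points.

It is natural to ask what large symbols do for an arbitrary code, and how much an erasure analysis says about other channels. For binary codes, the BEC is the best binary memoryless symmetric (BMS) channel of a given capacity [7]. The general transfers from erasures to errors in [8], [9] lose a constant amount of capacity. Averaging over random labels is a classical tool for particular families, such as concatenated Reed–Solomon codes [10] and random LDPC codes [11].

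In this paper, we show that random labels reverse the role of the erasure channel. Throughout, the capacity $C$ lies strictly between 0 and 1.

- For every code, linear or not, a BMS channel is at least as good in equivocation as the symbol erasure channel of the same capacity, up to $\lambda_m$ bits per symbol (Theorem 1). The best constant for arbitrary inputs decays with exponent $L/C\ge1$ in $m$, where $L$ is the lautum information [12]. Erasure results thus transfer to all BMS channels with an exponentially small loss.
- The labeled interleavings of a binary linear code approach capacity as $m\to\infty$ if and only if its matroid is uniformly dense (Theorem 2).
- For degrees at least 3, the matrix $\mathbf D$ is unique up to scale and has $\lfloor m/2\rfloor$ negative eigenvalues (Theorem 3). The fixed point that determines the MAP threshold is therefore a saddle of the potential, and the conjecture of [1] fails whenever $3\le d_{\rm v}<d_{\rm c}$ and $m\ge2$ (Theorem 4).

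All performance statements concern MAP decoding. Theorem 4 does not contradict the achievability theorem of [1]. It also does not concern thresholds that evaluate the potential at fixed points only.

### A. Notation and Some Definitions

Logarithms are to base 2, except for $\ln$, and $h_2$ is the binary entropy function. We write $q=2^m$ and $\mathbb F=\mathrm{GF}(2)^m$.

A BMS channel is represented in the usual way. A state $T\in[0,1/2]$ is drawn independently of the input and revealed, and the input is flipped with probability $T$. We set

$$h=1-C=\mathbb E\,h_2(T),\qquad B=\mathbb E\,2\sqrt{T(1-T)},\qquad L=-\mathbb E\log\big(2\sqrt{T(1-T)}\big).$$

The Bhattacharyya parameter satisfies the standard bounds $h\le B\le\sqrt{1-C^2}$. For a fixed state, with $\theta=1-2T$,

$$L\ln2=\sum_{k\ge1}\frac{\theta^{2k}}{2k}\ \ge\ \sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}=C\ln2. \tag{1}$$

Hence $C\le L\le\infty$ for every BMS channel.

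## II. Randomly Labeled Codes and the Symbol Erasure Channel

A *label* $A$ is uniform either on the invertible $m\times m$ binary matrices or on the multiplications by nonzero elements of $\mathrm{GF}(2^m)$. In this section and the next, we only use that $Ax$ is uniform on $\mathbb F\setminus\{0\}$ for each $x\ne0$.

A symbol $X\in\mathbb F$ is transmitted by sending the $m$ bits of $AX$. The output $Y$ consists of $A$, the $m$ states, and $AX+Z$, where $Z$ is the noise. Let $\mu(z)$ be the probability of $z$ given the states, and let $\iota=-\log\mu(Z)$. Then $\mathbb E\iota=hm$. Independence of the bits and Jensen's inequality give

$$\mathbb E\,2^{-\iota}\le(1-B^2/2)^m,\qquad \mathbb E\,2^{(\iota-m)/2}\le\Big(\frac{1+B}2\Big)^{m/2}. \tag{2}$$

Both bounds tend to zero uniformly over channels of capacity $C$.

A word $\mathbf X\in\mathbb F^n$ is sent symbol by symbol with independent labels, and $H(\mathbf X|\mathbf Y)$ is its *equivocation*. The ensembles of [1] are invariant under this relabeling. We write $H_{\rm er}(\mathbf X;\varepsilon)$ for the equivocation when each symbol is instead erased with probability $\varepsilon$ and otherwise received exactly.

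**Definition 1.** The *loss* of the channel is
$$\lambda_m=\max_P\,\big[H(X|Y)-hH(X)\big],$$
where $P$ ranges over the distributions of a single symbol $X$.

Note that $\lambda_m\ge0$. We first treat distributions with no large atom, and then the decision on one large atom. Put $\omega=2^{-2/h}$.

### A. Distributions with No Large Atom

**Lemma 1.** *For $m\ge m_0(C)$, every $P$ with $\max_xP(x)\le\omega$ satisfies $H(X|Y)\le hH(X)$.*

*Proof:* By Bayes' rule,
$$H(X|Y)=\mathbb E\log\Big(1+\sum_{x\ne X}\frac{P(x)\,\mu(Z+A(X+x))}{P(X)\,\mu(Z)}\Big).$$
The average of $\mu(Z+A(X+x))$ over $A$ is $(1-\mu(Z))/(q-1)$. Define
$$s=\frac1{qP(X)},\qquad z=s-1,\qquad \eta=2^{-\iota},\qquad \rho=\frac{(1-\eta)q}{q-1}.$$
Moving the average over $A$ inside the logarithm gives
$$H(X|Y)\le\mathbb E\log\Big(1+\frac{(qs-1)(2^\iota-1)}{q-1}\Big)=hm+\mathbb E\log(1+\rho z).$$
Also $H(X)=m+\mathbb E\log s$, and $\rho$ is independent of $z$. With $\kappa(z)=z-\ln(1+z)$, we obtain
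$$\big[H(X|Y)-hH(X)\big]\ln2\le(\mathbb E\rho-h)\,\mathbb Ez-\mathbb E\big[\kappa(\rho z)-h\kappa(z)\big].$$

We have $\mathbb Es=|\mathrm{supp}\,P|/q\le1$, and $\mathbb E\rho\ge h$ for large $m$ by (2). The first term is therefore nonpositive. For the second, note that $\rho\ge1-\eta$ and
$$\kappa(\rho z)=\int_0^\rho\frac{z^2t}{1+tz}\,dt .$$
It suffices to prove, for each fixed $s\ge2^{2/h-m}$, that
$$\mathbb E\int_{1-\eta}^1\frac{z^2t}{1+tz}\,dt\le C\kappa(z). \tag{3}$$

Suppose $s\ge1/4$. The integrand increases in $t$, so it is at most $z^2/s$. Moreover, $\kappa(z)\ge z^2/(2\max\{1,s\})\ge z^2/(8s)$. Thus (3) holds once $8\,\mathbb E\eta\le C$.

Suppose $s<1/4$. Since $z^2t\le|z|$, the integral is at most $\ln(1+\eta/s)$, while $\kappa(z)\ge\ln(1/s)-1$. With $\ell=\log(1/s)$, it is enough to show
$$\mathbb E\log(1+2^{\ell-\iota})\le C(\ell-\log e),\qquad 2\le\ell\le m-2/h .$$
The left side is convex in $\ell$, so we check the endpoints. At $\ell=2$ it tends to zero by (2), and the right side is a positive constant. At $\ell=m-2/h$ it equals
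$$C\ell-2+\mathbb E\log(1+2^{\iota-\ell}).$$
The last term tends to zero by (2) and the inequality $\ln(1+u)\le2\sqrt u$. Since $C\log e<2$, this endpoint also holds. ∎

### B. Deciding on a Large Atom

**Lemma 2.** *Fix $0<a<L/C$. For all large $m$, the following holds for every $P$ and every $x_0$ with $P(x_0)=1-t\ge\omega$. The indicator $\Theta$ of $\{X\ne x_0\}$ satisfies*
$$H(\Theta|Y)\le h\,h_2(t)+h_2(2^{-am}).$$
*If $a<1$, the required size of $m$ depends only on $a$ and $C$. If $\Pr(T=0)>0$, the last term can be omitted for all large $m$.*

*Proof:* Choose $b$ with $aC<b<L$, and let $\beta=2^{-bm}$. The receiver computes
$$\Lambda=q\,\mu(AX+Z+Ax_0)$$
and accepts $x_0$ if $\Lambda\ge\beta$. If $X=x_0$, it rejects with probability $\sum_z\mu(z)\mathbf 1\{\mu(z)<\beta/q\}\le\beta$.

If $X\ne x_0$, then given the states, the argument of $\mu$ takes each value with probability at most $2/q$. For a uniform argument, $-\log\Lambda$ is a sum of $m$ i.i.d. terms, each at least $-1$ and of mean $L$. By the law of large numbers, the probability $\alpha$ of false acceptance tends to zero, uniformly in $P$.

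If $a<1$, take $b=(1+a)C/2$ and truncate the terms at 3. Given a state, the truncated mean is either unchanged or at least 1. By (1), the overall mean is at least $C$. The truncated terms lie in $[-1,3]$, so $\alpha\to0$ uniformly over channels of capacity $C$.

Let $\phi(u,w)=(u+w)h_2(u/(u+w))$. This function is symmetric, increases in both arguments, and is at most $u\log(e(1+w/u))$. Conditioning only on the outcome of the test gives
$$H(\Theta|Y)\le t\alpha\log\frac e{t\alpha}+\phi(t,\beta). \tag{4}$$
Since $t\le1-\omega$, the first term is $o(1)\,t\log(1/t)$, uniformly in $t$.

If $t\ge\sqrt\beta$, the second term is at most $\beta\log(2e/\beta)=o(1)\,t$. If $2^{-am}\le t<\sqrt\beta$, then $\beta\le t^{b/a}$, and
$$\phi(t,\beta)\le t\log(2e)+(1-b/a)_+\,t\log(1/t).$$
Here $(1-b/a)_+<h$ and $\log(1/t)\to\infty$. In both cases, (4) is at most $ht\log(1/t)\le h\,h_2(t)$ for large $m$. If $t<2^{-am}$, we use $H(\Theta|Y)\le h_2(2^{-am})$.

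When $\Pr(T=0)>0$, accept $x_0$ if $\Lambda>0$. There is no false rejection, and $\alpha\le2(1-\Pr(T=0)/2)^m$. Only the first term of (4) remains, for every $t$. ∎

### C. The Comparison Theorem

We can now state our first main result.

**Theorem 1.** *Consider a BMS channel with $0<C<1$. For all $m$, $n$ and every random word $\mathbf X\in\mathbb F^n$,*
$$H(\mathbf X|\mathbf Y)\le H_{\rm er}(\mathbf X;1-C)+n\lambda_m, \tag{5}$$
*and $\lambda_m$ is the smallest constant with this property. Moreover:*

1. *For each $a<1$, we have $\lambda_m\le2^{-am}$ for all $m\ge m_0(a,C)$.*
2. *$\lim_{m\to\infty}-\frac1m\log\lambda_m=L/C$, with the convention $-\log0=\infty$.*
3. *If $\Pr(T=0)>0$, then $\lambda_m=0$ for all large $m$. On the BEC this holds for all $m$. If $\Pr(T=0)=0$, then $\lambda_m>0$ for all $m$.*

*Proof:* We use the standard tensorization of channel comparisons. Replace the erasure outputs $E_v$ by the outputs $Y_v$, one at a time. If $O$ denotes the outputs at the other positions, one replacement changes the equivocation by
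$$I(X_v;E_v|O)-I(X_v;Y_v|O)=H(X_v|O,Y_v)-hH(X_v|O)\le\lambda_m .$$
This proves (5). The case $n=1$ shows that the constant is optimal.

*Upper bounds.* Given $P$, remove atoms $x_1,x_2,\ldots$ as long as the remaining conditional distribution has an atom larger than $\omega$. Suppose that $k$ atoms are removed. Let $R_i=\{X\notin\{x_1,\ldots,x_i\}\}$ and $\Theta_i=\mathbf 1\{X\ne x_i\}$. Then $\Pr(R_i)\le(1-\omega)^i$, and the chain rule gives
$$H(X|Y)=\sum_{i=1}^k\Pr(R_{i-1})H(\Theta_i|Y,R_{i-1})+\Pr(R_k)H(X|Y,R_k).$$
The same identity holds without $Y$. Applying Lemma 2 to the sum and Lemma 1 to the last term yields
$$\lambda_m\le\omega^{-1}h_2(2^{-am})$$
for every $0<a<L/C$ and all large $m$. A slight increase of $a$ absorbs the prefactors. This proves part 1 and the upper bound on $\lambda_m$ in part 2. It also gives $\lambda_m=0$ for large $m$ when $\Pr(T=0)>0$.

On the BEC, let $S$ be the set of received bits. For each fixed label, the chain rule gives $\mathbb E_SH((AX)_S)\ge C\,H(X)$. Hence $\lambda_m=0$ for every $m$.

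*Lower bounds.* Let $X=0$ with probability $1-t\ge1/2$, and let $X$ otherwise be uniform on the nonzero symbols. Use $\Theta$ and $\Lambda$ as in Lemma 2, with $x_0=0$. Since $H(X|Y,\Theta=1)\ge\log(q-1)-Cm\ge hm-1$,
$$\lambda_m\ge H(\Theta|Y)-h\,h_2(t)-t .$$
The posterior odds of $\Theta=0$ are at least $\Lambda/(4t)$, so
$$H(\Theta|Y)\ge t\,\mathbb E\big[\log(1+\Lambda/(4t))\,\big|\,\Theta=1\big].$$

Suppose $L<\infty$, and take $t=2^{-am}$ with $a>L/C$. Given $\Theta=1$, we have $-m^{-1}\log\Lambda\to L$ in probability. Therefore
$$\lambda_m\ge tm\,(a-L-ha-o(1))\ge2^{-am}$$
for large $m$, which completes part 2.

Finally, if $\Pr(T=0)=0$, then $\Lambda>0$ almost surely. Fixing $m$ and letting $t\to0$ gives $\lambda_m\ge(C-o(1))\,t\log(1/t)>0$. ∎

## III. Consequences for Linear Codes

In this section, $\mathbf X$ is uniform on a $\mathrm{GF}(2)$-linear code $\mathcal C\subseteq\mathbb F^n$.

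### A. Block Error Probability

**Corollary 1.** *Fix $m$. Consider a sequence of linear codes with $n\to\infty$, symbol distance at least $dn$ for some $d>0$, and $H_{\rm er}(\mathbf X;\varepsilon)=o(n)$. Suppose that*
$$(1-\gamma)C\ge1-\varepsilon\quad\text{for some}\quad\gamma>\frac{2\lambda_m}{(1-B)d}.$$
*Then the MAP block error probability, averaged over the labels, tends to zero.*

*Proof:* Erase each output $Y_v$ with probability $t$. Let $\mathbf Y^t$ be the result, $H(t)$ the equivocation, and $P_{\rm B}(t)$ the block error probability. The proof of (5) gives
$$H(\gamma)\le H_{\rm er}(\mathbf X;1-(1-\gamma)C)+n\lambda_m\le n\lambda_m+o(n). \tag{6}$$
The derivative $H'(t)=\sum_vI(X_v;Y_v|\mathbf Y^t_{\sim v})$ is nondecreasing in $t$.

Relative entropy dominates the squared $L^2$ distance between square roots of densities. For the outputs of two distinct symbols, this squared distance is at least $2(1-B)$. By the triangle inequality, $I(X;Y)\ge\frac12(1-B)\Pr(X\ne X')$ for any symbol $X$ and an independent copy $X'$.

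Further conditioning can only reduce the probability that two posterior samples differ. Two posterior samples of the word differ with probability at least $P_{\rm B}(t)$, and then they differ in at least $dn$ positions. Thus
$$H'(t)\ge c\,nP_{\rm B}(t),\qquad c=(1-B)d/2. \tag{7}$$

By linearity, $-\log P(\mathbf X|\mathbf Y^t)$ is a function of the $n$ independent tuples of label, states, noise and erasure indicator. Dropping output $v$ changes it by $\log P(X_v|\mathbf Y^t)-\log P(X_v|\mathbf Y^t_{\sim v})$, whose second moment is bounded in terms of $m$. By the Efron–Stein inequality, its variance is $O(n)$. Consequently, $P_{\rm B}(t)\to1$ along any subsequence on which $H(t)/n$ is bounded away from zero.

Choose $t>0$ with $c(\gamma-t)>\lambda_m$. On such a subsequence, (7) and convexity would contradict (6). Hence $H(t)=o(n)$. Then $H'(0)\le H(t)/t=o(n)$, and (7) gives $P_{\rm B}(0)\to0$. ∎

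### B. Lifts of Binary Codes

**Definition 2.** The *$m$-lift* of a binary linear code $\mathcal B$ of length $n$ consists of the $m\times n$ matrices whose rows belong to $\mathcal B$. The columns are the symbols. We denote by $e_m(\mathcal B,W)$ its equivocation per bit on the channel $W$, with random labels.

Under symbol erasures, the lift behaves as $m$ copies of $\mathcal B$ on the BEC. For a binary input, one has $I(X;Y)\le C\,H(X)$ [7], and this tensorizes as in Theorem 1. Therefore
$$e_m(\mathcal B,W)-\lambda_m/m\ \le\ e_1(\mathcal B,\mathrm{BEC}(1-C))\ \le\ e_1(\mathcal B,W).$$

For example, doubly transitive binary linear codes of growing length and limiting rate $R\in(0,1)$ have vanishing bit erasure probability on $\mathrm{BEC}(\varepsilon)$ for $\varepsilon<1-R$ [13]. For fixed $m$, their lifts have asymptotic equivocation per bit at most $\lambda_m/m$ on every BMS channel with $R<C<1$.

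The gain over the base code can be computed exactly in the limit. Let $r(S)$ be the rank of the columns in $S$ of a parity-check matrix of $\mathcal B$.

**Theorem 2.** *For every binary linear code $\mathcal B$ of length $n$, every BMS channel $W$ and every $m$,*
$$0\le e_m(\mathcal B,W)-\frac1n\max_S\big(h|S|-r(S)\big)\le\frac{\sqrt m+2}{m}.$$
*In particular, let $\mathcal B$ have rate $R=C$. Then $e_m\to0$ if and only if its matroid is uniformly dense, that is, $r(S)\ge(1-R)|S|$ for all $S$. This holds whenever $\mathcal B$ has a transitive automorphism group.*

*Proof:* Let $\Phi$ be $m$ times the maximum. The lift has $q^{|S|-r(S)}$ words supported in $S$. Revealing the symbols outside $S$ gives
$$H(\mathbf X|\mathbf Y)\ge m(|S|-r(S))-Cm|S|,$$
which is the lower bound.

For the upper bound, average over the labels inside the logarithm, as in Lemma 1, and group the codewords by support:
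$$H(\mathbf X|\mathbf Y)\le\mathbb E\log\sum_Sq^{|S|-r(S)}\prod_{v\in S}\frac{2^{\iota_v}}{q-1}\le\Phi+n\,\mathbb E\log(1+2^{\iota-hm+1}).$$
Since $u\log^2u\le2$ on $[0,1]$, we have $\mathrm{Var}\,\iota\le4m$. The last expectation is thus at most $2+\mathbb E(\iota-hm)_+\le2+\sqrt m$.

Finally, $h|S|-r(S)$ is supermodular, so it has a unique largest maximizer. Under a transitive group, this set is empty or contains all positions. Both choices have value zero when $h=1-R$. ∎

## IV. The Potential Function and Properties of $\mathbf D$

We now consider the $(d_{\rm v},d_{\rm c},m)$ ensemble of [1] on $\mathrm{BEC}(\varepsilon)$, with $3\le d_{\rm v}<d_{\rm c}$. Its graph is a uniform matching of sockets, and its edge labels are independent and uniform in the general linear group.

### A. Density Evolution

A distribution on $\{0,\ldots,m\}$ describes a random subspace of $\mathbb F$ that is uniform given its dimension. Let $a\boxdot b$ and $a\boxtimes b$ be the laws of the intersection and of the sum of two independent subspaces. We extend both operations bilinearly to signed measures, and we let $M(a)=\sum_jj\,a(j)$.

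Let $\delta_j$ be the unit mass at $j$, and put $\mathbf e_i=\delta_i-\delta_{i-1}$. We identify the vector $\mathbf x$ of tail probabilities $x_i=\Pr(\dim\ge i)$ with the distribution $\delta_0+\sum_{i=1}^mx_i\mathbf e_i$. The symbols $\preceq$ and $\ll$ denote weak and strict inequality in every component.

Let $\mathbf p=\mathbf p(\varepsilon)$ correspond to the binomial law with parameters $m,\varepsilon$. Density evolution iterates $\Psi=\mathbf f\circ\mathbf g$, where
$$\mathbf f(\mathbf y)=\mathbf p\boxdot\mathbf y^{\boxdot(d_{\rm v}-1)},\qquad\mathbf g(\mathbf x)=\mathbf x^{\boxtimes(d_{\rm c}-1)}.$$

Fix a complete flag $V_0\subset\cdots\subset V_m$, and let $V$ have law $\mathbf z$. The coefficient of $\mathbf e_j$ in $\mathbf e_i\boxtimes\mathbf z$ is
$$\Pr\{\dim(V_i+V)=j,\ \dim(V_{i-1}+V)=j-1\}. \tag{8}$$
The same formula holds for $\boxdot$, with intersections in place of sums. Thus the Jacobians $\mathbf f'$ and $\mathbf g'$ are nonnegative and triangular, and $\Psi$ is nondecreasing in $\mathbf x$ and $\varepsilon$.

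**Definition 3** ([1]). Let $\mathbf D$ be a symmetric invertible matrix with positive entries. Suppose that there are functions $F,G$ vanishing at $\mathbf 0$, with gradients $\mathbf f\mathbf D$ and $\mathbf g\mathbf D$. The *potential* is
$$U(\mathbf x;\varepsilon)=\mathbf g(\mathbf x)\mathbf D\mathbf x^{\mathsf T}-G(\mathbf x)-F(\mathbf g(\mathbf x)).$$
Let $\Delta E(\varepsilon)$ be its infimum over the distributions $\mathbf x\preceq\mathbf p$ whose iterates do not converge to $\mathbf 0$. The *potential threshold* is $\varepsilon^*=\sup\{\varepsilon:\Delta E(\varepsilon)\ge0\}$.

One may also take the infimum over the box $\mathbf 0\preceq\mathbf x\preceq\mathbf p$, as written in [1], or over the larger domain of [2]. This can only lower $\varepsilon^*$, so Theorem 4 below covers these conventions.

### B. Uniqueness and Signature of $\mathbf D$

The construction of $F$ and $G$ in the next proof follows the entropy approach of [5]. Our concern is uniqueness and signature.

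**Theorem 3.** *For $\varepsilon>0$, the matrices allowed in Definition 3 are exactly the positive multiples of the matrix with entries*
$$d_{ij}=M(\mathbf e_i\boxdot\mathbf e_j).$$
*This matrix has $\lceil m/2\rceil$ positive and $\lfloor m/2\rfloor$ negative eigenvalues.*

*Proof:* For this matrix, $\langle\mathbf x,\mathbf y\rangle:=\mathbf x\mathbf D\mathbf y^{\mathsf T}=M(\mathbf x\boxdot\mathbf y)$.

*Existence.* For a uniform complete flag $(V'_j)$, the entry $d_{ij}$ is the mean of
$$\dim(V_i\cap V'_j)-\dim(V_{i-1}\cap V'_j)-\dim(V_i\cap V'_{j-1})+\dim(V_{i-1}\cap V'_{j-1}).$$
This expression is nonnegative. It equals 1 when the two flags come from orderings of one basis in which the same vector has positions $i$ and $j$. Hence $d_{ij}>0$.

The dimension formula for sums and intersections gives $M(\mathbf e_j\boxdot\mathbf z)=M(\mathbf e_j)-M(\mathbf e_j\boxtimes\mathbf z)$. It follows that
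$$F(\mathbf y)=\frac{M(\mathbf p\boxdot\mathbf y^{\boxdot d_{\rm v}})}{d_{\rm v}},\qquad G(\mathbf x)=M(\mathbf x)-\frac{M(\mathbf x^{\boxtimes d_{\rm c}})}{d_{\rm c}}$$
have the required gradients.

*Signature.* Counting linear maps by their kernels gives the polynomial identity
$$u^k=\sum_j{k\brack j}_2\prod_{i=0}^{j-1}(u-2^i).$$
Differentiating at $u=1$, we get $k=\sum_{j\ge1}c_j{k\brack j}_2$, where $c_j=\prod_{i=1}^{j-1}(1-2^i)$.

Let $\chi_j(a)$ be the probability that a subspace of law $a$ contains a fixed subspace of dimension $j$. Then
$$M(a\boxdot b)=\sum_{j=1}^mc_j{m\brack j}_2\chi_j(a)\chi_j(b).$$
By triangularity, $\chi_1,\ldots,\chi_m$ are coordinates on the measures of total mass zero. The signs of the $c_j$ alternate, which gives invertibility and the signature.

*Uniqueness.* Write another admissible form as $\langle E\,\cdot,\cdot\rangle$. Hessians are symmetric, so all $\mathbf f'(\mathbf y)$ and $\mathbf g'(\mathbf x)$ are self-adjoint for both forms. These are polynomial identities and hold for all arguments. Thus $E$ commutes with all these maps.

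Take $\mathbf x$ with full support. By (8), the diagonal entries of $\mathbf g'(\mathbf x)$ are $(d_{\rm c}-1)\Pr(V\subseteq V_{i-1})$, where $V$ has law $\mathbf x^{\boxtimes(d_{\rm c}-2)}$. They are distinct, and $\mathbf e_m$ is an eigenvector. Hence $E\mathbf e_m=c\,\mathbf e_m$ for some $c$.

The vector $\mathbf f'(\delta_j)\mathbf e_m$ lies in the span of $\mathbf e_1,\ldots,\mathbf e_j$ and has a positive coefficient at $\mathbf e_j$. These $m$ vectors form a basis on which $E$ acts as $c$. So $E=cI$, and positivity of the entries gives $c>0$. ∎

The indefiniteness reflects Theorem 1. On the BEC, that theorem gives $\langle\mathbf p,\mathbf p\rangle\le M(\mathbf p)^2/m$, whereas the Cauchy–Schwarz inequality for a positive definite form points the other way. A related failure of concavity for mutual information was found in [14].

With this normalization of $\mathbf D$,
$$U(\mathbf x;\varepsilon)=M(\mathbf g(\mathbf x))-\Big(1-\frac1{d_{\rm c}}\Big)M(\mathbf x^{\boxtimes d_{\rm c}})-F(\mathbf g(\mathbf x)). \tag{9}$$
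It is nonincreasing in $\varepsilon$, and its derivative in the direction $\mathbf u$ is
$$U'(\mathbf x)\mathbf u=\langle\mathbf x-\Psi(\mathbf x),\,\mathbf g'(\mathbf x)\mathbf u\rangle. \tag{10}$$

## V. The Potential Threshold Is Below the MAP Threshold

Let $\varepsilon^{\rm MAP}$ be the supremum of the $\varepsilon$ for which the average equivocation is $o(n)$, where $n=kd_{\rm c}$ and $k\to\infty$. The rate bound gives $\varepsilon^{\rm MAP}\le d_{\rm v}/d_{\rm c}<1$.

The next lemma adapts the Aizenman–Sims–Starr scheme [15] and the pinning method used for sparse matrices in [16]. We give the proof because we need block labels and a bound involving only fixed points.

**Lemma 3.** *If $U(\mathbf x;\varepsilon)\ge0$ at every fixed point of $\Psi$, then the average equivocation is $o(n)$.*

*Proof:* Give every socket an independent uniform label. A variable node with erased subspace $V$ allows the socket values $(A_1u,\ldots,A_{d_{\rm v}}u)$ with $u\in V$. A check node allows the values satisfying $\sum_iA_is_i=0$. An edge equates two sockets, and a *pin* sets an unmatched socket to zero.

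Let $K$ be the solution space and $K_a$ its projection on socket $a$. With a perfect matching, $\mathbb E\dim K$ is the average equivocation. Adding an edge, a pin or an isolated node changes $\dim K$ by $O(1)$.

We use uniform partial matchings with $\sqrt k+O(1)$ unmatched sockets on each side. On each side, $\theta$ uniformly chosen unmatched sockets are pinned, where $\theta$ is uniform on $\{0,\ldots,\tau-1\}$. The other unmatched sockets are *free*. Let $\mathbf x$ and $\mathbf y$ be the empirical laws of $\dim K_a$ over the free variable sockets and the free check sockets. We write $\approx$ for equality up to $O(1/\tau)+o(1)$, as $k\to\infty$ with $\tau$ fixed.

*Independence.* Order the unmatched sockets of each side at random, and group the two $i$th sockets into a pair. Let $u_i\in[0,2m]$ be the mean dimension of the projection on pair $i+1$ when the first $i$ pairs are pinned.

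Consider the $\ell$ pairs that follow the $\theta$ pinned ones. The sum of the dimensions of their projections, minus the dimension of their joint projection, is a nonnegative integer with mean
$$\mathbb E\sum_{i=0}^{\ell-1}(u_\theta-u_{\theta+i})\le2m\ell^2/\tau .$$
Now take one socket from each pair. For fixed $\ell$, the projection on $\ell$ random free sockets of prescribed sides is therefore the product of the individual projections with probability $\approx1$.

*Fixed point equations.* Choose a free variable socket $a$ uniformly. With probability $1-o(1)$, all other sockets of its node are matched. Given this event, deleting the node leaves a random partial graph of the same kind, and its neighbors are uniform free check sockets. Let $\tilde{\mathbf x},\tilde{\mathbf y}$ be the empirical laws in the reduced graph.

By independence, the conditional law of $\dim K_a$ given the reduced graph is $\mathbf f(\tilde{\mathbf y})$, up to a mean total variation error $\approx0$. Independence with one further random socket shows that restoring the node changes the projection on that socket with probability $\approx0$. Thus $\mathbb E\|(\mathbf x,\mathbf y)-(\tilde{\mathbf x},\tilde{\mathbf y})\|\approx0$.

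For any fixed Lipschitz function $\varphi$, these two facts give
$$\mathbb E[x_i\varphi(\mathbf x,\mathbf y)]=\mathbb E[\mathbf 1\{\dim K_a\ge i\}\varphi(\mathbf x,\mathbf y)]\approx\mathbb E[f_i(\mathbf y)\varphi(\mathbf x,\mathbf y)].$$
Take $\varphi=x_i-f_i(\mathbf y)$, and argue likewise for check sockets. We obtain
$$\mathbb E\,\Xi\approx0,\qquad\text{where }\ \Xi=\|\mathbf x-\mathbf f(\mathbf y)\|^2+\|\mathbf y-\mathbf g(\mathbf x)\|^2. \tag{11}$$

*Increments.* Let $N_k$ be $\mathbb E\dim K$ for $kd_{\rm c}$ variable nodes, $kd_{\rm v}$ check nodes and $r=\lfloor\sqrt k\rfloor$ unmatched sockets per side. The steps at which $r$ changes have density zero and increments $O(\tau)$, so we disregard them.

Let $\Gamma$ have the nodes of stage $k$ and $r+d_{\rm v}d_{\rm c}$ unmatched sockets per side. Stage $k$ is obtained from $\Gamma$ by joining $d_{\rm v}d_{\rm c}$ random pairs of free sockets. Stage $k+1$, conditioned on every new socket being matched to an old one, is obtained by attaching the new nodes to random free sockets of $\Gamma$.

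The conditioning event has probability $1-o(1)$. Under any matching pattern of the new sockets, the old nodes carry a uniform matching whose size is within $O(1)$ of that of $\Gamma$. The conditional means of $\dim K$ thus differ by $O(\tau)$, and conditioning changes the mean by $o(1)$.

When the projections are independent, an added edge changes $\dim K$ by $-\dim(K_a+K_b)$. The labels of free sockets randomize these subspaces independently, so the mean change is $-M(\mathbf x\boxtimes\mathbf y)$. In the same way, a variable node contributes $M(\mathbf p\boxdot\mathbf y^{\boxdot d_{\rm v}})-d_{\rm v}M(\mathbf y)$, and a check node contributes $-M(\mathbf x^{\boxtimes d_{\rm c}})$. With the empirical laws of $\Gamma$,
$$\frac{N_{k+1}-N_k}{d_{\rm v}d_{\rm c}}\approx\mathbb E\Big[F(\mathbf y)-M(\mathbf y)-\frac{M(\mathbf x^{\boxtimes d_{\rm c}})}{d_{\rm c}}+M(\mathbf x\boxtimes\mathbf y)\Big].$$

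When $\Xi=0$, the bracket equals $-U(\mathbf x;\varepsilon)\le0$ by (9). By compactness, for each $\zeta>0$ it is everywhere at most $\zeta+c_\zeta\Xi$, for some constant $c_\zeta$. Apply (11) and sum over $k$. Letting $k\to\infty$, then $\tau\to\infty$, then $\zeta\to0$ proves the lemma, because the unmatched sockets and pins contribute only $o(k)$. ∎

Our second main result follows.

**Theorem 4.** *For all $3\le d_{\rm v}<d_{\rm c}$, all $m\ge2$, and every matrix $\mathbf D$ allowed in Definition 3,*
$$\varepsilon^*<\varepsilon^{\rm MAP}.$$

*Proof:* By Theorem 3, we may use the potential (9).

*Step 1: a fixed point at the MAP threshold.* Every fixed point satisfies $x_1\le((d_{\rm c}-1)x_1)^2$. Nonzero fixed points are therefore bounded away from $\mathbf 0$, uniformly in $\varepsilon$.

For each $\varepsilon>\varepsilon^{\rm MAP}$, Lemma 3 gives a fixed point with $U<0$, which is necessarily nonzero. By compactness, there is a nonzero fixed point with $U\le0$ at $\varepsilon=\varepsilon^{\rm MAP}$. In particular, $0<\varepsilon^{\rm MAP}<1$. Fix this value of $\varepsilon$, and choose such a fixed point $\mathbf x^*$ with the smallest $M(\mathbf x^*)$.

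Let $j\ge1$ be the largest dimension in the support of $\mathbf x^*$. The largest dimension in the support of $\Psi(\mathbf x^*)$ is $\min\{m,(d_{\rm c}-1)j\}$, so $j=m$. Thus $\mathbf g(\mathbf x^*)$ has mass at $m$, and $\mathbf x^*$ inherits full support from $\mathbf p$. Since $\mathbf g(\mathbf x^*)$ also has mass at 0, we have $\mathbf 0\ll\mathbf x^*\ll\mathbf p$.

By (8), each $\mathbf g'(\mathbf x^*)\mathbf e_i$ has a positive coefficient at $\mathbf e_m$, and $\mathbf f'(\mathbf g(\mathbf x^*))\mathbf e_m\gg\mathbf 0$. Hence all entries of $J=\Psi'(\mathbf x^*)$ are positive. Let $\sigma$ be its Perron eigenvalue, with eigenvector $\mathbf v\gg\mathbf 0$.

*Step 2: a strict barrier below $\mathbf x^*$.* We construct a curve $\mathbf z(s)$ with $\mathbf z(0)=\mathbf x^*$ and $\mathbf z'(0)=-\mathbf v$. If $\sigma\ne1$, take $\mathbf z(s)=\mathbf x^*-s\mathbf v$. Then
$$\Psi(\mathbf z(s))-\mathbf z(s)=(1-\sigma)s\mathbf v+O(s^2).$$
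If $\sigma=1$, the range of $J-I$ is a complement of $\mathbf v$ on which $J-I$ is invertible. The analytic implicit function theorem gives $\mathbf w(s)=O(s^2)$ in this range and an analytic scalar function $\psi$ with
$$\mathbf z(s)=\mathbf x^*-s\mathbf v+\mathbf w(s),\qquad\Psi(\mathbf z(s))-\mathbf z(s)=\psi(s)\mathbf v .$$

In either case, on a small interval $(0,s_0)$ the vector $\Psi(\mathbf z(s))-\mathbf z(s)$ is always zero, always $\ll\mathbf 0$, or always $\gg\mathbf 0$.

In the first case, (10) shows that the points $\mathbf z(s)$ are nonzero fixed points with $U\le0$ and smaller $M$. This contradicts the choice of $\mathbf x^*$.

In the second case, (10) gives $U(\mathbf z(s))<0$. Whenever $\Psi(\mathbf z)\preceq\mathbf z$, each $\mathbf x$ on the segment between these two points satisfies $\Psi(\mathbf x)\preceq\Psi(\mathbf z)\preceq\mathbf x$. So $U(\Psi(\mathbf z))\le U(\mathbf z)$ by (10). The iterates of $\mathbf z(s)$ therefore decrease to a fixed point with $U<0$ and smaller $M$. This is again a contradiction.

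Only the third case remains. Thus $\sigma\le1$, and there is a distribution $\mathbf z$ with
$$\mathbf 0\ll\mathbf z\ll\mathbf x^*,\qquad\mathbf z\ll\Psi(\mathbf z). \tag{12}$$

*Step 3: a direction of negative curvature.* The form
$$Q(\mathbf u,\mathbf w)=\langle\mathbf u,\mathbf g'(\mathbf x^*)\mathbf w\rangle$$
is symmetric, being the Hessian of $G$. For $0\le s\le1$, the matrix $\mathbf g'(s\mathbf x^*)$ is triangular with positive diagonal, and $\mathbf g'(\mathbf 0)=(d_{\rm c}-1)I$. The Hessian of $G$ is nondegenerate along this path, so $Q$ has the signature of $\mathbf D$.

By (10), the Hessian of $U$ at $\mathbf x^*$ is $Q((I-J)\cdot,\cdot)$. In particular, $J$ is self-adjoint for $Q$.

Since $Q(\mathbf v,\mathbf v)>0$, the $Q$-orthogonal complement $\mathcal V$ of $\mathbf v$ is a $J$-invariant complement. On $\mathcal V$, the form $Q$ is nondegenerate and has $\lfloor m/2\rfloor$ negative directions. By the Perron–Frobenius theorem, the spectral radius of $J$ on $\mathcal V$ is less than $\sigma\le1$.

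The symmetric forms $Q((I-sJ)\cdot,\cdot)$, for $0\le s\le1$, are therefore nondegenerate on $\mathcal V$ and have a common signature. Hence the Hessian of $U$ has at least $\lfloor m/2\rfloor\ge1$ negative directions.

*Step 4: conclusion.* There is a distribution $\mathbf x$ near $\mathbf x^*$ with
$$U(\mathbf x;\varepsilon^{\rm MAP})<0,\qquad\mathbf z\ll\mathbf x\ll\mathbf p .$$
These inequalities and (12) are strict, so they also hold at some $\varepsilon_1<\varepsilon^{\rm MAP}$. By monotonicity, they hold for all $\varepsilon\ge\varepsilon_1$. For these $\varepsilon$, every iterate of $\mathbf x$ stays above $\mathbf z$, so $\Delta E(\varepsilon)<0$. Thus $\varepsilon^*\le\varepsilon_1<\varepsilon^{\rm MAP}$. ∎

## VI. A Numerical Example

If the infimum defining $\Delta E$ includes all distributions, as in [2], then $\varepsilon^*$ can stay far from the Shannon limit as $m$ grows. Consider the $(3,6,m)$ ensemble and $\mathbf x=0.57\,\delta_0+0.43\,\delta_m$, which describes symbol erasures. With $y=1-0.57^5$, formula (9) is exactly $m$ times the binary potential:
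$$U(\mathbf x;\varepsilon)=m\Big[y-\frac56(1-0.57^6)-\frac\varepsilon3y^3\Big]\le m\,(0.1351-0.2767\,\varepsilon).$$
This is negative for $\varepsilon\ge0.489$.

At $\varepsilon=0.489$, one iteration gives the tail vector $y^2\mathbf p\succeq0.88\,\mathbf p$. Three independent subspaces of law $\mathbf p$ span $\mathbb F$ with probability tending to one as $m\to\infty$. Moreover,
$$\Pr\{\mathrm{Bin}(5,0.88)\ge3\}^2>0.97 .$$
Hence $\Psi(0.88\,\mathbf p)\succeq0.88\,\mathbf p$ for large $m$, and $\mathbf x$ is not attracted to $\mathbf 0$.

With this domain, $\varepsilon^*\le0.489$ for all large $m$. By comparison, [1] reports a numerical MAP threshold of $0.4999$ already at $m=8$.

## VII. Conclusions

For randomly labeled codes with large symbols, we showed that no BMS channel is worse in equivocation than the symbol erasure channel of the same capacity, up to an exponentially small term. We found the exponent of this term for arbitrary inputs. Whether the term can be removed for linear codes on every BMS channel, at a fixed large $m$, remains open.

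For regular nonbinary LDPC ensembles on the BEC with $3\le d_{\rm v}<d_{\rm c}$, we showed that the potential threshold of [1] is strictly below the MAP threshold. The cause is that the relevant fixed point is a saddle, so the infimum defining the energy gap becomes negative while MAP decoding still succeeds.

## References

[1] A. Graell i Amat, I. Andriyanova, and A. Piemontese, "Proving threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1407.5783, 2014.

[2] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, 2016; arXiv:1311.2003.

[3] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[4] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," *Proc. IEEE ITW*, 2012.

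[5] Z. Zhang, M. Xu, C. Xu, D. Zeng, and Z. Sheng, "An entropy-based proof of threshold saturation for nonbinary SC-LDPC ensembles on the BEC," arXiv:2006.11740, 2020.

[6] J. Lyu and G. He, "SC-LDPC codes over $\mathbb F_q$: Minimum distance, decoding analysis and threshold saturation," arXiv:2512.24232.

[7] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inf. Theory*, 2013.

[8] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. ACM STOC*, 2021.

[9] O. Abawonse, J. Hązła, and R. O'Donnell, "Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes," preprint, 2025.

[10] C. Thommesen, "The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, 1983.

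[11] A. Bennatan and D. Burshtein, "On the application of LDPC codes to arbitrary discrete-memoryless channels," *IEEE Trans. Inf. Theory*, 2004.

[12] D. P. Palomar and S. Verdú, "Lautum information," *IEEE Trans. Inf. Theory*, 2008.

[13] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, 2017.

[14] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," *Inf. Inference*, 2024.

[15] M. Aizenman, R. Sims, and S. L. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B*, 2003.

[16] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," *Random Structures Algorithms*, 2023.
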